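# How Large Must the Discriminator Be: Size–Accuracy Trade-offs for Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang (2017) showed that a generative adversarial network (GAN) trained on smoothed data exploits the smoothness of the target, for every generator class that approximates the target. His discriminator has polynomially many units, and he suggested that this may be necessary. We determine how far it can be shrunk. For unrestricted generators we find, up to logarithms, the best rate attainable by ReLU discriminators with $k$ parameters and polylogarithmic depth, with arbitrary weights and arbitrary smoothing. For Sobolev densities of smoothness $\alpha$ in dimension $d$, smoothing does not improve the exponent of the empirical measure until $k\approx n^{1-2\alpha/d}$. For smooth generators we find the exact order of the best rate for one hidden layer of every width. In that case, order $\log n$ neurons are necessary and sufficient for the minimax rate.

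**Keywords:** generative adversarial networks, density estimation, discriminator size, lower bounds, Sobolev spaces, Radon transform.

## 1. Introduction

A GAN (Goodfellow et al., 2014) fits a distribution by making it hard to tell apart from the data. In the formulation of Liang (2017), one builds an estimate $\tilde\nu_n$ from $n$ i.i.d. samples of a target $\nu$ and solves
$$
\tilde\mu_n\in\operatorname*{arg\,min}_{\mu\in\mu_G} d_{\mathcal F_D}(\mu,\tilde\nu_n),\qquad d_{\mathcal F}(\mu,\nu):=\sup_{f\in\mathcal F}\int f\,d(\mu-\nu). \tag{1.1}
$$
Here $\mu_G$ is the *generator class* and $\mathcal F_D=-\mathcal F_D$ is the *discriminator class*. The analysis rests on the oracle inequality
$$
d_{\mathcal F_D}(\tilde\mu_n,\nu)\le \inf_{\mu\in\mu_G}d_{\mathcal F_D}(\mu,\nu)+2\,d_{\mathcal F_D}(\tilde\nu_n,\nu), \tag{1.2}
$$
which asks nothing of the generator class except that it come close to $\nu$.

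Suppose the target has smoothness $\alpha$ and the error is measured by test functions of smoothness $\beta<d/2$. The empirical measure $\hat\nu_n$ has rate $n^{-\beta/d}$. Liang showed that smoothing can improve on this, and proved the minimax lower bound
$$r_n:=n^{-\frac{\alpha+\beta}{2\alpha+d}}.$$
This rate was later attained, exactly or up to logarithms, in several GAN models (Singh et al., 2018; Uppal et al., 2019; Liang, 2021; Huang et al., 2022; Stéphanovitch et al., 2024). The discriminator networks in these results have polynomial size. Liang's approach, which approximates every test function, uses about $r_n^{-d/\beta}$ weights at logarithmic depth.

Much less is known about smaller discriminators. Arora et al. (2017) showed that a bounded one with few parameters is nearly fooled by a distribution of small support. Bai et al. (2019) tailored small discriminators to particular generator families. Gerber et al. (2024) obtained the total variation rate $n^{-\alpha/(2\alpha+d+1)}$ with half-space discriminators and smooth generators. They also showed that the exponent of their comparison inequality is tight. These results do not identify the best rate available at a given size, which is the question we study.

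### 1.1 Contributions

Like (1.2), our results concern guarantees that hold for every generator class containing the target.

**Smoothing needs a large discriminator.** Consider bounded densities in $W^{\alpha,2}$ and unrestricted generators. Up to logarithms, the best rate with $k$ parameters and polylogarithmic depth is
$$
r_n\vee\begin{cases}\min\{n^{-\beta/d},\ k^{-\beta/(d-2\alpha)}\}, & \alpha+\beta\le d/2,\\[2pt]
\min\{n^{-\beta/d},\ n^{-1/2}(n/k)^{(d-2\beta)/(4\alpha)}\}, & \alpha+\beta\ge d/2.\end{cases} \tag{1.3}
$$
For $k\le n^{1-2\alpha/d}$, no way of smoothing the data improves the exponent $\beta/d$. The size needed for the minimax exponent is
$$k_*=r_n^{-\max\{(d-2\alpha)/\beta,\ d/(\alpha+\beta)\}},$$
which is polynomially smaller than $r_n^{-d/\beta}$.

**Integrability decides the size.** We find the corresponding trade-off for $W^{\alpha,p}$ for every $p\ge2$. Polynomial size is necessary for every finite $p$. For $p=\infty$, the setting of Liang's Theorem 3.1, $O(\log n)$ parameters give the rate $r_n$ exactly.

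**Smooth generators need logarithmically many neurons.** Suppose the generated densities lie in the same Sobolev class as the target. The best rate with one hidden layer of width $k$ is, up to constants,
$$
\rho_n(k):=\begin{cases} n^{-\frac{\alpha+\beta}{2\alpha+d+3}}, & k=1,\\ n^{-\frac{\alpha+\beta}{2\alpha+d+1}}, & k=2,\\ \left(\dfrac{1+(\log n)/k}{n}\right)^{\frac{\alpha+\beta}{2\alpha+d}}, & k\ge3.\end{cases} \tag{1.4}
$$
This lower bound also allows arbitrary data-dependent penalties on the discriminator.

### 1.2 Preliminaries

Let $\Omega=[0,1]^d$ with $d\ge2$. Fix $L>1$ and integers $\alpha\ge1$ and $0\le\beta<d/2$. We identify distributions with their densities, extended by zero outside $\Omega$. Let $W^{\alpha,p}(L)$ be the Sobolev ball on $\Omega$, and let $\mathcal P$ be the set of all distributions on $\Omega$. Put
$$
\mathcal F_R^p:=\mathcal P\cap W^{\alpha,p}(L)\cap W^{0,\infty}(L),\qquad d_\beta:=d_{W^{\beta,\infty}(1)}.
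$$
The metrics $d_0$ and $d_1$ are equivalent to total variation and to the Wasserstein-1 distance. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend only on $d,\alpha,\beta,p,L$, and never hide logarithms. We assume that $n$ exceeds such a constant. Euclidean norms are written $|\cdot|$.

Let $\sigma(t)=\max(t,0)$. An *architecture* $\mathcal N$ is the set of functions computed by a fixed feedforward ReLU network with linear output, as its weights and biases range over all real values. Skip connections are allowed. The one-hidden-layer architecture of width $k$ is
$$\mathcal S_k=\Big\{a_0+\sum_{i\le k}a_i\sigma(w_i\cdot x-b_i)\Big\}.$$

**Definition 1 (Best rate of an architecture).** For $\mathcal F_R\subset\mathcal M\subset\mathcal P$, let
$$
\mathcal R_n(\mathcal N;\mathcal F_R,\mathcal M):=\inf_{\mathcal F_D,\ \tilde\nu_n}\ \sup_{\nu\in\mathcal F_R}\ \sup_{\mu_G:\ \nu\in\mu_G\subset\mathcal M}\ \mathbb E\, d_\beta(\tilde\mu_n,\nu).
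$$
The infimum is over non-random, symmetric, uniformly bounded sets $\mathcal F_D\subset\mathcal N$ and all $\mathcal P$-valued estimators $\tilde\nu_n$. Both may depend on $n$, and the bound on $\mathcal F_D$ is arbitrary. The class $\mu_G$ is $d_\beta$-compact, and $\tilde\mu_n$ is a worst minimizer in (1.1). Expectations are outer expectations where needed.

The supremum over $\mu_G$ is essential to the question. If one could choose $\mu_G$ to contain $\tilde\nu_n$, any discriminator class that separates distributions would simply return $\tilde\nu_n$.

## 2. Unrestricted generators

In this section $\beta\ge1$ and $2\le p\le\infty$. Define
$$
\psi_p(n,k):=\sup_{m\ge1}\ m^{-\beta}\min\Big\{1,\ \sqrt{m^d/n},\ m^{-\alpha}\big(1\vee m^d/k\big)^{1/p}\Big\}.
$$
The minimum is the amplitude of an error at scale $1/m$ that the discriminator must tolerate. Its three terms come from positivity, from sampling noise, and from targets whose irregularity is concentrated on $k$ cells.

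### 2.1 Lower bound for arbitrary architectures

**Theorem 2.1.** *For every architecture $\mathcal N$ with $k$ parameters and $\ell\ge1$ hidden layers,*
$$
\mathcal R_n(\mathcal N;\mathcal F_R^p,\mathcal P)\ \gtrsim\ \frac{\psi_p(n,k\ell^2\log n)}{\log n}\ \ge\ \frac{\psi_p(n,k)}{\ell^{2/p}(\log n)^{1+1/p}}.
$$

**Remark 2.1.** Arora et al. (2017) make the training objective small relative to a fixed normalization. That does not bound the rate, because (1.1) is unchanged when $\mathcal F_D$ is rescaled. Our proof compares what a class fails to see with the error it must incur on the true target.

The proof uses that $\mathcal F_D$ is fixed in advance. If $\tilde\nu_n$ is a signed measure, it still yields an equally distant distribution whose objective is at most twice that of $\nu$.

### 2.2 Two hidden layers attain the bound

**Theorem 2.2.** *For every $k\ge1$ there are a class $\mathcal F_D$, in an architecture with two hidden layers and at most $Ck$ parameters, and a $\mathcal P$-valued estimator $\tilde\nu_n$ with the following property. For every $\nu\in\mathcal F_R^p$ and every compact $\mu_G\subset\mathcal P$,*
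$$
\mathbb E\,d_\beta(\tilde\mu_n,\nu)\lesssim \inf_{\mu\in\mu_G}\|\mu-\nu\|_\infty+\psi_p(n,k)\sqrt{1+(\log n)/k}.
$$
*If $\alpha+\beta=d/p$, the last term carries an additional factor $\log n$.*

**Remark 2.2.** Splitting the maximum $1\vee m^d/k$ gives
$$
\psi_p=r_n\vee\sup_{m\ge1}\min\{m^{-\beta},\ m^{d/2-\beta}n^{-1/2},\ m^{d/p-\alpha-\beta}k^{-1/p}\}.
$$
For $p=2$, intersecting the increasing terms with the decreasing ones gives (1.3).

For finite $p$ and $k=n^{o(1)}$, take $m$ to be a power of $n$ slightly above $n^{1/(2\alpha+d)}$. This shows that $\psi_p$ exceeds $r_n$ by a power of $n$. Since $\ell\le k$, polynomial size is then necessary at every depth.

In contrast, $\psi_\infty=r_n$. So the polynomial size suggested in Liang's Remark 3.2 is unnecessary for the Hölder class considered there. It is necessary for the Sobolev class of his Theorems 2.2 and 3.2.

## 3. Smooth generators

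We now restrict the generated densities to $\mathcal F_R^2$, and we allow $\beta=0$.

**Theorem 3.1.** *Uniformly in $k\ge1$,*
$$\mathcal R_n(\mathcal S_k;\mathcal F_R^2,\mathcal F_R^2)\asymp\rho_n(k).$$
*The upper bound is attained with $\tilde\nu_n=\hat\nu_n$. The lower bound remains valid if the objective in (1.1) is replaced by any jointly measurable objective of the form*
$$
\Phi(\mu)=\sup_{f\in\mathcal S_k}\Big\{\int f\,d\mu-\operatorname{pen}(f;X_1,\dots,X_n)\Big\},\qquad \operatorname{pen}\in(-\infty,\infty], \tag{3.1}
$$
*that does not depend on $\mu_G$.*

**Remark 3.1.** The form (3.1) includes signed smoothing, weight clipping, weight decay, and gradient penalties evaluated on the data. None of these lets a layer of width $o(\log n)$ attain $r_n$.

The upper bounds follow the Fourier comparison of Gerber et al. (2024), applied to localized ridge functions (Candès, 1999). Removing a logarithm with blocks of length $\log n$ is familiar from block thresholding (Cai, 1999).

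The main work is the lower bound. The weights are unbounded, so nearly parallel neurons can cancel to arbitrarily high order. We handle this with an exact interpolation argument (Lemma 4.3). We do not know whether deeper networks of bounded size must also lose the logarithm.

## 4. Technical Proofs

### Proof of Theorem 2.1

Fix an integer $2\le m\le n$ and let $N=m^d$. On $[0,1]^d$ put
$$\phi(x)=(2x_1-1)\prod_s\big(x_s(1-x_s)\big)^{\alpha+\beta}.$$
Let $\phi_1,\dots,\phi_N$ be the copies of $\phi(m\,\cdot)$ on the cubes of the $1/m$-grid. They have mean zero and are bounded by 1. Write $g_u=\sum_iu_i\phi_i$ and $t_f=(\int f\phi_i)_{i\le N}$.

**Lemma 4.1.** *For every $r>0$, the set $\{t_f:f\in\mathcal N\}\cap[-2r,2r]^N$ can be covered by $(km)^{Ck\ell^2}$ cubes of side $r/N$.*

*Proof.* We adapt the layer-by-layer count of Bartlett et al. (1998) to integrals, using two facts.

- $M$ polynomials of degree at most $\delta$ in $k$ variables realize at most $(CM\delta)^k$ sign vectors (Warren, 1968).
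- For a spanning list of affine functions on $\mathbb R^d$ that includes the constant 1, the signs of the maximal minors determine which sign vectors the list realizes. They therefore determine the face lattices of its cells (Björner et al., 1999).

An activation pattern records which units have positive input. For fixed weights, at most $(Ck)^{di}$ patterns of the first $i$ layers occur as $x$ varies.

Freeze a pattern $\pi$ of the first $i-1$ layers. The input of each unit in the first $i$ layers becomes affine in $x$, with coefficients that are polynomials of degree at most $i$ in the weights. Let $\mathcal L_\pi$ consist of these affine functions, the constant 1, and the grid functions $x_s-j/m$.

Suppose the weight space is partitioned so that the set of occurring patterns $\pi$ is constant on each part. Refine each part by the signs of the maximal minors of all the corresponding lists $\mathcal L_\pi$. These minors are at most $(km)^{C\ell}$ polynomials of degree at most $C\ell$, so each part splits into at most $(km)^{Ck\ell}$ parts. On each new part, the set of occurring patterns of the first $i$ layers is constant. After $\ell$ rounds there are at most $(km)^{Ck\ell^2}$ parts.

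On each part, every grid cube is divided into at most $(km)^{C\ell}$ polytopes on which $f$ is affine. Their face lattices are fixed, and their vertices are rational functions of the weights by Cramer's rule. Subdivide the polytopes barycentrically, and refine the partition by the signs of the oriented volumes of the simplices.

Integrating the polynomial $f\phi_i$ over the simplices now shows that each coordinate $t_f(i)$ is a rational function of the weights, of degree at most $(km)^{C\ell}$. Finally, refine by the signs of $t_f(i)-jr/N$ for $|j|\le2N$. Warren's bound, applied to numerators and denominators, shows that each of the last two refinements costs a factor at most $(km)^{Ck\ell}$. ∎

**Step 1: the targets.** Put $S=\min\{N,Ck\ell^2\log n\}$. If $S<N$, then $k\le n^d$, so the covering number in Lemma 4.1 is at most $e^S$. Let
$$
U_s=\{u\in[-1,1]^N:|u|^2\le s\},\qquad a=c_0\min\{1,\sqrt{N/n},\ m^{-\alpha}(N/S)^{1/p}\}.
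$$
For $u\in U_{4S}$ we have $\sum_i|u_i|^p\le4S$ when $p$ is finite. Hence, for every $p\ge 2$, $\|g_u\|_{W^{\alpha,p}}\lesssim m^\alpha(S/N)^{1/p}$. For a small constant $c_0\le1/5$, it follows that $\nu_u:=1+ag_u\in\mathcal F_R^p$ and $\nu_u\ge1/2$. Moreover,
$$
\mathrm{KL}(\nu_u^{\otimes n}\|\nu_0^{\otimes n})\le na^2\|g_u\|_2^2\le |u|^2/25. \tag{4.1}
$$

Fix $\mathcal F_D$ and $\tilde\nu_n$. Define the seminorm $\|u\|=\sup_{f\in\mathcal F_D}\langle t_f,u\rangle$, and let $\varepsilon$ be uniform on $\{\pm1\}^N$.

**Step 2: an accurately estimated seminorm is small on random signs.** We claim that if $r>0$ satisfies
$$
\mathbb P_{\nu_u}\big(d_{\mathcal F_D}(\tilde\nu_n,\nu_u)\le ar\big)\ge3/4\quad\text{for all }u\in U_{4S}, \tag{4.2}
$$
then $\mathbb E\|\varepsilon\|<C_1r\log n$ for a constant $C_1\ge1$.

If $|u|\le1$, then (4.1) and Pinsker's inequality show that the events in (4.2) for $u$ and for $0$ intersect. Thus $\|u\|\le2r$, and by homogeneity
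$$
\|u\|\le2r|u|\quad\text{for all }u\in\mathbb R^N. \tag{4.3}
$$

Next let $6\le s\le S$, and suppose $M$ points of $U_{4s}$ are pairwise more than $2r$ apart in $\|\cdot\|$. By (4.2) they can be tested with error at most $1/4$. Fano's inequality gives $\frac34\log M\le4s/25+\log2$. Consequently,
$$
U_{4s}\text{ is covered by at most }e^{s/2}-1\text{ balls of }\|\cdot\|\text{-radius }2r. \tag{4.4}
$$

For a partition $\mathcal A$ of $\{\pm1\}^N$, put $F(\mathcal A)=\mathbb E\,\|\mathbb E[\varepsilon\mid\mathcal A]\|$. There is a partition with at most $e^S$ atoms such that $\mathbb E\|\varepsilon\|\le F(\mathcal A)+r$. If $S=N$, take singletons. Otherwise, (4.3) gives $|t_f|\le2r$ on $\mathcal F_D$. Lemma 4.1 then provides at most $e^S$ of these vectors that approximate all the others to within $r$ in $\ell_1$. Partition the sign vectors according to which representative maximizes $\langle t_f,\varepsilon\rangle$.

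We now coarsen this partition repeatedly. Jensen's inequality and $\mathbb Ee^{\langle u,\varepsilon\rangle}\le e^{|u|^2/2}$ give, for every atom $A$,
$$
|\mathbb E[\varepsilon\mid A]|^2\le2\log(1/\mathbb P(A)). \tag{4.5}
$$
Suppose $\mathcal A$ has at most $e^s$ atoms, where $6+\log N\le s\le S$.

- Merge all atoms of probability below $e^{-2s}$ into one. Their total probability is at most $1/N$, so by (4.3) they contribute at most $2r$ to $F(\mathcal A)$.
- By (4.5), the mean of every other atom lies in $U_{4s}$. Assign each such mean to a ball from (4.4) that contains it, and merge atoms assigned to the same ball. By convexity, their conditional means move by at most $4r$.

The new partition $\mathcal A'$ has at most $e^{s/2}$ atoms, and $F(\mathcal A)\le F(\mathcal A')+6r$. After $O(\log N)$ steps, at most $e^6N$ atoms remain. At that point (4.3) and (4.5) give $F\le2r\sqrt{12+2\log N}$. This proves the claim.

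**Step 3: a distant generator wins.** Let $v$ be a sign vector of least seminorm. If $\|v\|>0$, Step 2 shows that (4.2) fails for $r=\|v\|/(C_1\log n)$. Hence for some $\nu=\nu_u$, with probability at least $1/4$,
$$Z:=d_{\mathcal F_D}(\tilde\nu_n,\nu)\ge \frac{a\|v\|}{C_1\log n}.$$
The same holds trivially if $\|v\|=0$. On this event, the probability measures
$$
\mu_\pm=\tfrac12(\nu+\tilde\nu_n)\pm\frac{a}{2C_1\log n}\,g_v
$$
satisfy $d_{\mathcal F_D}(\mu_\pm,\tilde\nu_n)\le Z$. Testing against $cm^{-\beta}g_v$ gives $d_\beta(\mu_+,\mu_-)\ge2r_0$, with a deterministic $r_0\asymp am^{-\beta}/\log n$. So one of $\mu_\pm$ is at distance at least $r_0$ from $\nu$.

Take the compact, non-random class $\mu_G=\{\nu\}\cup\{\mu:d_\beta(\mu,\nu)\ge r_0\}$. On the event above, (1.1) has a minimizer other than $\nu$. The risk is therefore at least $r_0/4$.

Now optimize over $m$. Values $m>n$ do not affect $\psi_p$, and rounding $m$ costs only a constant. The second inequality of the theorem follows from $\psi_p(n,Ak)\ge A^{-1/p}\psi_p(n,k)$ for $A\ge1$. ∎

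### Proof of Theorem 2.2

Both upper bounds use the following consequence of Talagrand's inequality (Bousquet, 2002) and a union bound.

**Lemma 4.2.** *Let $\mathcal F$ be a union of at most $n^C$ separable classes $\mathcal F_z$. Suppose that $\mathbb E\,d_{\mathcal F_z}(\hat\nu_n,\nu)\le A$ for all $z$, and that $\|f\|_\infty\le B$ and $\int f^2d\nu\le V$ for all $f\in\mathcal F$. Then, with probability at least $1-n^{-2}$,*
$$d_{\mathcal F}(\hat\nu_n,\nu)\lesssim A+\sqrt{V\log n/n}+B\log n/n.$$

In our applications $z$ is a continuous parameter. Its relevant range splits into at most $n^C$ bounded pieces, on each of which the functions are $n^C$-Lipschitz in $z$ for the sup norm. Discretizing $z$ therefore costs $O(1/n)$.

**Step 1: the discriminator.** Changing constants, we may assume $k=2^{j_0d}\le n^d$. Let $y_1,\dots,y_k$ be the points of $2^{-j_0}\mathbb Z^d\cap[0,1)^d$, and define the translation-invariant norm
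$$\|G\|_*=\sup_{y\in\mathbb R^d}\frac1k\sum_{r\le k}|G(y+y_r)|.$$
Integrating over $y$ gives $\|G\|_1\lesssim\|G\|_*$ for $G$ supported in $[-1,2]^d$.

Let $K(x)=c\,\sigma\big(1-\sum_s(\sigma(x_s)+\sigma(-x_s))\big)$ have integral 1, and let $K_j=2^{jd}K(2^j\cdot)$. Set
$$
a_j=\sqrt{2^{jd}/n},\qquad B_j=1\vee 2^{jd}/k,\qquad b_j=2^{-j\alpha}B_j^{1/p},\qquad \lambda=\sqrt{1+(\log n)/k},
$$
$$
\Psi=\sum_{j\ge0}2^{-j\beta}\min\{1,a_j,b_j\},\qquad \eta_j=\Psi+\sum_{i\le j}\min\{1,a_i,b_i\}.
$$
Then $\sum_j2^{-j\beta}\eta_j\lesssim\Psi$ and $r_n\lesssim\Psi\lesssim\psi_p\log n$. If $\alpha+\beta\ne d/p$, the summands of $\Psi$ form boundedly many nonconstant geometric progressions, so $\Psi\lesssim\psi_p$.

Let $J=\lceil\log_2n\rceil$, and let $\mathcal F_D$ consist of the networks
$$
\frac{\Psi}{k\eta_j}\sum_{r\le k}\varepsilon_rK_j(y+y_r-\cdot),\qquad j\le J,\quad y\in\mathbb R^d,\quad \varepsilon\in\{\pm1\}^k.
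$$
They have two hidden layers and $O(k)$ parameters. For $g=\mu-\mu'$,
$$
d_{\mathcal F_D}(\mu,\mu')=\max_{j\le J}\frac{\Psi}{\eta_j}\|K_j*g\|_*\le\|g\|_\infty. \tag{4.6}
$$

Extend a test function $f\in W^{\beta,\infty}(1)$ to $\mathbb R^d$ and take a Littlewood–Paley decomposition $f=\sum_{j\ge0}f_j$. Here $\|f_j\|_\infty\lesssim2^{-j\beta}$, and $f_j$ has spectrum in $\{|\xi|\le c2^j\}$. For small $c$ there is a Schwartz function $\chi$ with $\hat\chi\hat K=1$ on $\{|\xi|\le c\}$. With $\chi_j=2^{jd}\chi(2^j\cdot)$ we have $f_j=K_j*\chi_j*f_j$. Hence
$$
d_\beta(\mu,\mu')\lesssim\sum_{j\le J}2^{-j\beta}\|K_j*g\|_1+2^{-J\beta}\lesssim d_{\mathcal F_D}(\mu,\mu')+1/n. \tag{4.7}
$$

**Step 2: the smoothing.** Let $P_j$ be the $L^2$ projection onto piecewise polynomials of degree below $\alpha$ on the dyadic cubes of side $2^{-j}$ in $\Omega$. The Bramble–Hilbert lemma gives $\|\nu-P_j\nu\|_p\lesssim2^{-j\alpha}$.

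Let $\mathcal K_j$ be either $P_j$ or convolution with $K_j$. Its kernel is $O(2^{jd})$ and vanishes at distances above $C2^{-j}$. The functions $k^{-1}\sum_r\varepsilon_r\mathcal K_j(y+y_r,\cdot)$ therefore have $L^1$ norm $O(1)$ and sup norm $O(B_j)$. Hölder's inequality gives
$$
\|\mathcal K_jG\|_*\lesssim B_j^{1/p}\|G\|_p. \tag{4.8}
$$
Each value of $\mathcal K_j\hat\nu_n$ has standard deviation $O(a_j)$. Apply Lemma 4.2 with $z=y$. With probability at least $1-1/n$, for all $j\le J$,
$$
\|\mathcal K_j(\hat\nu_n-\nu)\|_*\lesssim x_j+x_j^2,\qquad x_j:=\lambda a_j+\sqrt{\log n/n}\lesssim\lambda(a_j+\Psi). \tag{4.9}
$$

The ratio $a_j/b_j$ is increasing. Let $j_1$ be the last index with $a_j\le b_j$. For each $j\le J$ we define an estimate $G_j$ such that $\|G_j-K_j*\nu\|_*\lesssim\lambda\eta_j$ on the event (4.9).

- If $\lambda\eta_j\ge1$, take $G_j=0$ and use $\nu\le L$.
- Otherwise, if $j\le j_1$, take $G_j=K_j*\hat\nu_n$ and use (4.9).
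- Otherwise take $G_j=K_j*P_{j_1}\hat\nu_n$. Convolution with $K_j$ contracts $\|\cdot\|_*$, so the error is at most
$$
\|P_{j_1}(\hat\nu_n-\nu)\|_*+\sum_{j_1<i\le j}\|P_i(\nu-P_{i-1}\nu)\|_*+\|K_j*(\nu-P_j\nu)\|_*.
$$
By (4.8) and (4.9), this is $O(x_{j_1}+\sum_{j_1<i\le j}b_i)=O(\lambda\eta_j)$.

Let $\tilde\nu_n$ minimize $\max_{j\le J}\|G_j-K_j*\nu'\|_*/\eta_j$ over $\nu'\in\mathcal F_R^p$, up to an additive error of 1. Then $d_{\mathcal F_D}(\tilde\nu_n,\nu)\lesssim\lambda\Psi$ on the event (4.9). Combine this with (1.2), (4.6) and (4.7), and use $d_\beta\le2$ off the event. ∎

### Proof of Theorem 3.1: upper bound

Let $H(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$. For $g=\mu-\nu$ with $\mu,\nu\in\mathcal F_R^2$, and for $m\ge1$, put
$$Y(w,b)=\int mH(m(w\cdot x-b))\,g(x)\,dx,\qquad (w,b)\in S^{d-1}\times\mathbb R.$$
The Fourier slice theorem gives $\|Y\|_2^2\gtrsim\int_{|\xi|\le m}|\hat g(\xi)|^2|\xi|^{1-d}d\xi$. Split $g=g_{\rm lo}+g_{\rm hi}$ at frequency $m$. Since $\beta\le(d-1)/2$,
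$$\|g_{\rm lo}\|_{H^{-s}}\lesssim m^{(d-1)/2-s}\|Y\|_2\qquad\text{for }s\in\{0,\beta\}.$$

Extension by zero is bounded on $H^{1/4}(\Omega)$. Interpolation and Young's inequality therefore give
$$\|g_{\rm hi}\|_2\le Cm^{-1/4}\|g\|_2^{1-1/(4\alpha)}\le\tfrac12\|g\|_2+C'm^{-\alpha}.$$
Hence $\|g\|_2\lesssim\|g_{\rm lo}\|_2+m^{-\alpha}$, and
$$
d_\beta(\mu,\nu)\lesssim\|g_{\rm lo}\|_{H^{-\beta}}+m^{-\beta}\|g\|_2\lesssim m^{(d-1)/2-\beta}\|Y\|_2+m^{-\alpha-\beta}. \tag{4.10}
$$
Note that $Y$ vanishes for $|b|>\sqrt d+1$.

For $k=1$, use the functions $\pm\sigma(w\cdot x-b)$ with $|b|\le\sqrt d+2$. Then $|Y|\le4m^2d_{\mathcal F_D}(\mu,\nu)$. For $k=2$, use $\pm(\sigma(t+1)-\sigma(t))$ with $t=m(w\cdot x-b)$. Then $|Y|\le2m\,d_{\mathcal F_D}(\mu,\nu)$.

Both classes consist of mixtures of half-space indicators with bounded total mass. The VC inequality gives $\mathbb E\,d_{\mathcal F_D}(\hat\nu_n,\nu)\lesssim n^{-1/2}$. Apply (1.2) and (4.10), and optimize over $m$.

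For $k\ge3$ we may assume $k\le\log n$. Put $s=k-2$, $\lambda^2=1+(\log n)/k$ and $m=(n/\lambda^2)^{1/(2\alpha+d)}$. Use the functions
$$
\frac m{\sqrt s}\sum_{i=1}^sa_iH\big(m(w\cdot x-b)-i\big),\qquad |a|\le1,\quad (w,b)\in S^{d-1}\times\mathbb R.
$$
Adjacent hats share knots, so these functions lie in $\mathcal S_k$. Since $s\le m$,
$$d_{\mathcal F_D}(\mu,\nu)^2=\sup_{w,b}\frac1s\sum_{i\le s}Y(w,b+i/m)^2\gtrsim\|Y\|_2^2.$$
Apply Lemma 4.2 with $z=(w,b)$, $A\asymp\sqrt{m/n}$, $V\asymp m/s$ and $B=m/\sqrt s$. It gives $d_{\mathcal F_D}(\hat\nu_n,\nu)\lesssim\lambda\sqrt{m/n}$ with probability at least $1-n^{-2}$. Now (1.2) and (4.10) give the rate $m^{-\alpha-\beta}=\rho_n(k)$. ∎

### Proof of Theorem 3.1: lower bound

The first lemma constructs perturbations that all narrow networks nearly miss. For a Euclidean space $E$ of functions, let $t_f\in E$ now denote the vector with $\langle t_f,u\rangle=\int fu$ for all $u\in E$. Put
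$$\Gamma_1=m^{-(d+3)/2},\qquad \Gamma_2=m^{-(d+1)/2},\qquad \Gamma_k=\sqrt k\,m^{-d/2}\quad(k\ge3).$$

**Lemma 4.3.** *For each integer $m\ge2$ there is a Euclidean space $E$ of mean-zero functions on $\Omega$, of dimension $N\asymp m^d$, with the following properties.*

*(a) Every $u\in E$ satisfies $\|u\|_{W^{r,2}}\lesssim m^r|u|$ and $\|u\|_{W^{r,\infty}}\lesssim m^{r+d/2}|u|$ for integers $0\le r\le\alpha$.*

*(b) Every subspace of codimension at most $cm^d$ contains a function $v$ such that $\|v\|_2\gtrsim1$, $\|v\|_{W^{r,\infty}}\lesssim m^r$ for integers $0\le r\le\alpha+\beta$, and*
$$|\langle t_f,v\rangle|\lesssim\Gamma_k|t_f|\qquad\text{for all }k\ge1\text{ and }f\in\mathcal S_k.$$

*Proof.* After an affine change of variables, take $\Omega=[-2,2]^d$. Spheres carry their uniform probability measures.

**Step 1: a basis adapted to neurons.** We use the singular value decomposition of the Radon transform on a ball (Davison, 1981), and derive the form we need. Put
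$$s=2(\alpha+\beta)+2,\qquad \gamma=s+\tfrac{d-1}2,\qquad \omega_\gamma(b)=(1-b^2)_+^{\gamma-1/2},\qquad y=(1-|x|^2)_+^{1/2}.$$
Let $p_j^\gamma$ be the orthonormal polynomials for $\omega_\gamma$. Let $\varrho(x)=cy^{2s-1}$ be normalized to have one-dimensional marginals $\omega_\gamma$. It is a multiple of the law of $d$ coordinates of a uniform point on $S^{2\gamma+1}$. For unit vectors $w,w'$, the Funk–Hecke formula gives
$$
\int F(w'\cdot x)\,p_j^\gamma(w\cdot x)\,\varrho(x)\,dx=\frac{p_j^\gamma(w\cdot w')}{p_j^\gamma(1)}\int Fp_j^\gamma\omega_\gamma .
$$
By Gegenbauer's connection formula (DLMF 18.18.16, taken as a limit when $d=2$), the kernel $p_j^\gamma(w\cdot w')/p_j^\gamma(1)$ acts on spherical harmonics of degree $l=j-2i\ge0$ on $S^{d-1}$ with eigenvalue
$$
\kappa_{j,l}=\frac{(\gamma+1-d/2)_i\,(\gamma)_{j-i}\;j!}{i!\,(d/2)_{j-i}\,(2\gamma)_j}>0.
$$
Stirling's formula gives $\kappa_{j,l}\asymp j^{1-d}$ for $l\le3j/4$.

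Let $Y$ run through an orthonormal basis of harmonics of degree $l\le j$ with $l\equiv j \pmod 2$. For $j\ge2$ define
$$P_{j,Y}(x)=\kappa_{j,l}^{-1/2}\int p_j^\gamma(w\cdot x)Y(w)\,dw,\qquad u_{j,Y}=\varrho P_{j,Y}.$$
Then $\int F(w\cdot x)u_{j,Y}\,dx=\kappa_{j,l}^{1/2}Y(w)\int Fp_j^\gamma\omega_\gamma$. In particular, the $P_{j,Y}$ are orthonormal in $L^2(\varrho)$, and each $u_{j,Y}$ has mean zero.

Rodrigues' formula gives $\omega_\gamma p_j^\gamma=c_j(\omega_{\gamma+2}p_{j-2}^{\gamma+2})''$ with $c_j\asymp j^{-2}$. For linear combinations $u$ of the $u_{j,Y}$, it follows that
$$
\mathsf Su(w,b):=\int\sigma(w\cdot x-b)\,u\,dx=\omega_{\gamma+2}(b)\,q_u(w,b),\qquad q_{u_{j,Y}}=c_j\kappa_{j,l}^{1/2}\,Y(w)\,p_{j-2}^{\gamma+2}(b). \tag{4.11}
$$

Define three spaces:

- $E_0$ is spanned by the $u_{j,Y}$ with $6m\le j\le7m$ and $l\le m$.
- $E_1\supset E_0$ is spanned by those with $4m\le j\le9m$ and $l\le3m$.
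- $E_2$ is spanned by the dilates $u_{j,Y}(\cdot/2)$ with $2\le j\le4$.

Let $E=E_1\oplus E_2$, with the spanning functions declared orthonormal. Both $E_0$ and $E$ have dimension $\asymp m^d$.

**Step 2: norms.** For $u=\varrho P\in E_1$, define
$$\mathsf Au(x,y)=y^sP(x)\ \text{ on }S^d,\qquad \mathsf Bu(w,b,b')=m^{(d+3)/2}|b'|^{\gamma+2}q_u(w,b)\ \text{ on }\mathbb M=S^{d-1}\times S^1,$$
where $b^2+b'^2=1$. Orthogonality and (4.11) give $\|\mathsf Au\|_2\asymp|u|\asymp\|\mathsf Bu\|_2$.

On the unit ball, $u=cy^{s-1}\mathsf Au$. Let $R_i=y\partial_{x_i}-x_i\partial_y$ be a rotation field on $S^d$. If $F$ is a polynomial and $y$ is viewed as a function of $x$, then
$$\partial_i(y^aF)=y^{a-2}(yR_iF-ax_iF).$$
Iterate this identity and apply Bernstein's inequality. For $r\le\alpha+\beta$ and $q\in\{2,\infty\}$ we obtain
$$
\|u\|_{W^{r,q}}\lesssim m^r\|\mathsf Au\|_q. \tag{4.12}
$$
The remaining power of $y$ is positive, so these derivatives vanish on the boundary of the ball. Nikolskii's inequality $\|\mathsf Au\|_\infty\lesssim m^{d/2}\|\mathsf Au\|_2$ now proves (a), since $E_2$ does not depend on $m$.

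**Step 3: a function that is flat in both representations.** We use a standard extreme-point argument; see Temlyakov (2018) for flat polynomials in large subspaces. The given subspace meets $E_0$ in a space $E'$ of dimension $\gtrsim m^d$.

Both $(\mathsf Au)^2$ and $(\mathsf Bu)^2$ are absolute values of polynomials of degree $O(m)$. By Bernstein's inequality, their Lipschitz constants are at most $C_2m$ times their suprema. Choose maximal $1/(4C_2m)$-separated sets in $S^d$ and in $\mathbb M$. The constraints $|\mathsf Au|\le1$ and $|\mathsf Bu|\le1$ on these sets define a bounded polytope in $E'$. On this polytope, both squares are everywhere at most $4/3$.

Let $v$ be a vertex. At least $\dim E'$ constraints are active at $v$. On a ball of radius $1/(8C_2m)$ about each active point, the corresponding square is at least $1/2$. These balls are disjoint, so $\|\mathsf Av\|_2^2+\|\mathsf Bv\|_2^2\gtrsim1$. Hence $\|\mathsf Av\|_2\gtrsim1$.

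Since $\mathsf Av$ is bounded, a fixed fraction of its squared norm lies in $\{|y|\ge c\}$. Thus $\|v\|_2\gtrsim1$. The derivative bounds follow from (4.12).

**Step 4: interpolation at $k$ neurons.** Let $f\in\mathcal S_k$ have nonconstant neurons $z_i=(w_i,b_i)$, normalized so that $|w_i|=1$. It suffices to find $u\in E$ with
$$
\mathsf Su(z_i)=\mathsf Sv(z_i)\ \text{ for all }i,\qquad |u|\lesssim\Gamma_k, \tag{4.13}
$$
because then $\langle t_f,v\rangle=\langle t_f,u\rangle$. The output weights of $f$ play no role.

Let $\mathcal Z\subset\mathbb M$ consist of the points $\big(\pm(w_i,b_i),\pm\sqrt{1-b_i^2}\big)$ for those $i$ with $|b_i|<1$. It has at most $4k$ points.

Let $\mathcal H$ be the space of polynomials on $\mathbb M$ of degree at most $m$ in each factor, with reproducing kernels $h_\zeta$. By rotation invariance, $\|h_\zeta\|_2^2=\dim\mathcal H\asymp m^d$. Let $\Pi$ be the orthogonal projection onto the span of $\{h_\zeta:\zeta\in\mathcal Z\}$, and let $(e_r)$ be an orthonormal basis of that span. Define
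$$\tau(\zeta)=\frac{\|\Pi h_\zeta\|_2^2}{\dim\mathcal H}=\frac{\sum_re_r(\zeta)^2}{\dim\mathcal H}.$$
However closely the points of $\mathcal Z$ cluster,
$$0\le\tau\le1,\qquad \tau=1\text{ on }\mathcal Z,\qquad \int\tau\lesssim k/m^d.$$

The function $\tau$ inherits the symmetries of $\mathcal Z$. It is therefore a polynomial in $(w,b)$, of degree at most $2m$ in each, and is unchanged by $(w,b)\mapsto-(w,b)$.

By the three-term recurrence and parity, $\tau q_v$ expands in the functions $Y(w)p_{j-2}^{\gamma+2}(b)$ with $4m\le j\le9m$, $l\le3m$ and $l\equiv j \pmod 2$. Thus $\tau q_v=q_u$ for some $u\in E_1$. This $u$ interpolates $\mathsf Sv$ at every $z_i$, since both sides vanish when $|b_i|\ge1$. Finally,
$$|u|^2\asymp\int\tau^2(\mathsf Bv)^2\lesssim k/m^d.$$
This proves (4.13) for $k\ge3$.

**Step 5: one or two neurons.** The polynomial $F=b'^{\,2\gamma+1}q_v$ on $\mathbb M$ satisfies $|F|\lesssim\Gamma_1$, and $\mathsf Sv=b'^2F$ for $b'\ge0$. Write $b=\cos\varphi$, so that $\partial_b=-b'^{-1}\partial_\varphi$. Bernstein's inequality shows that $\mathsf Sv$ is $O(\Gamma_2)$-Lipschitz in $(w,b)$.

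Since $\mathsf Sv$ vanishes for $|b|\ge1$, the function $G=\mathsf Sv/\omega_{\gamma+2}(b/2)$ on $S^{d-1}\times(-2,2)$ is even, is $O(\Gamma_1)$, and is $O(\Gamma_2)$-Lipschitz. Neurons with $|b_i|\ge2$ can be ignored.

By (4.11), every quadratic form in $z=(w,b)$ equals $\mathsf Su/\omega_{\gamma+2}(b/2)$ for some $u\in E_2$. Moreover, $|u|$ is at most a constant times the norm of its coefficients. For one neuron, use the form $G(z_1)|w|^2$. For two neurons, put $D=z_2z_2^\top-z_1z_1^\top$ and use
$$
G(z_1)|w|^2+\frac{G(z_2)-G(z_1)}{\|D\|_F^2}\big(z^\top Dz-|w|^2z_1^\top Dz_1\big),
$$
omitting the second term if $D=0$. We have
$$\|D\|_F\ge|z_1-z_2||z_1+z_2|/\sqrt2\gtrsim\min_\pm|z_1\pm z_2|,$$
so the coefficients are $O(\Gamma_2)$. This proves (4.13) in the remaining cases. ∎

The second lemma will be applied to a posterior distribution. Its use of Caffarelli's theorem is in the spirit of Hargé (2004). Write $w(T)=\mathbb E\sup_{t\in T}\langle t,G\rangle$ for a standard Gaussian vector $G$.

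**Lemma 4.4.** *Let $Q\propto e^{-V}$ be a distribution on $\mathbb R^N$ with mean $\bar\theta$ and $I\preceq\nabla^2V\preceq\Lambda I$. Put $\delta=1/(30\Lambda)$. If $Q(\mathcal C)\ge1-\delta$, then*
$$T=\{t:\langle t,\theta-\bar\theta\rangle\le1\text{ for all }\theta\in\mathcal C\}$$
*satisfies $w(T)\le2\sqrt\Lambda$ and $\sup_{t\in T}|t|\le2\sqrt{2\pi\Lambda}$.*

*Proof.* Caffarelli's (2000) theorem states that the Brenier map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{a/b}$-Lipschitz if $\nabla^2V_1\preceq aI$ and $\nabla^2V_2\succeq bI$. Apply it in both directions. The Brenier map $F$ from the standard Gaussian to $Q$ then satisfies $\Lambda^{-1/2}I\preceq\nabla F\preceq I$ almost everywhere.

Let $T_0\subset T$ be finite and contain 0. Put
$$R=\max_{T_0}|t|,\qquad Z=\max_{T_0}\langle t,F(G)-\bar\theta\rangle,\qquad h(x)=\epsilon\log\sum_{t\in T_0}e^{\langle t,x\rangle/\epsilon}.$$
Note that $R\le\sqrt{2\pi}\,w(T_0)$. Let $G_s$ be a standard Gaussian vector with correlation $s$ with $G$. Since $\nabla h\in\operatorname{conv}T_0$ and $\nabla^2h\succeq0$, the Gaussian covariance identity gives
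$$
\mathbb EZ\ge\mathbb E\langle\nabla h(G),F(G)-\bar\theta\rangle=\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2h(G)\nabla F(G_s)\big)\,ds\ge\Lambda^{-1/2}\,\mathbb E\langle\nabla h(G),G\rangle.
$$
Letting $\epsilon\to0$ yields $w(T_0)\le\sqrt\Lambda\,\mathbb EZ$.

The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le R^2$. Since $\mathbb P(Z\le1)\ge1-\delta$, Cantelli's inequality gives $\mathbb EZ\le1+R\sqrt{\delta/(1-\delta)}$. Hence $w(T_0)\le\sqrt\Lambda+\frac12w(T_0)$. Take the supremum over $T_0$. ∎

We now prove the lower bound for an objective (3.1). For $k>\log n$ we have $\rho_n(k)\asymp r_n$. The claim then follows from the minimax lower bound (Liang, 2017, Theorem 3.1), because a GAN is an estimator. Assume from now on that $k\le\log n$.

**Step 1: the prior.** Put $\Delta=\Gamma_k$ for $k\le2$, and $\Delta=\Gamma_k/\sqrt{\log n}$ for $k\ge3$. Let $m$ be the largest integer with $m^\alpha/\Delta\le c_0\sqrt n$, where $c_0$ is a small constant. Then
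$$m^{-\alpha-\beta}\asymp\rho_n(k),\qquad m^{\alpha+d/2}\le c_0\sqrt n,\qquad \log m\asymp\log n.$$

Take $E$ from Lemma 4.3, and let
$$\mathcal B=\{\theta\in E:\ |\theta|\le C\sqrt N,\ \|\theta\|_\infty\le C\sqrt{N\log n}\}.$$
For large $C$, the set $\frac12\mathcal B$ has standard Gaussian measure at least $1-n^{-4}$. This follows from Lemma 4.3(a) and a union bound over a grid of polynomial size.

Draw $\theta$ from the standard Gaussian conditioned on $\mathcal B$, and draw the data from $\nu_\theta=1+\theta/\sqrt n$. On $\mathcal B$ we have $\|\nu_\theta-1\|_{W^{\alpha,2}}\lesssim c_0$ and $\|\nu_\theta-1\|_\infty=o(1)$. In particular, $\nu_\theta\in\mathcal F_R^2$.

**Step 2: the posterior.** Let $\operatorname{Log}(s)=\log(1+s)$ on $[-\frac12,\frac12]$. Extend it to $\mathbb R$ by its second-order Taylor polynomials at the endpoints, so that $-4\le\operatorname{Log}''\le0$. Define
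$$Q\propto e^{-V},\qquad V(\theta)=\tfrac12|\theta|^2-\sum_{i\le n}\operatorname{Log}\big(\theta(X_i)/\sqrt n\big).$$
The posterior is exactly $Q(\cdot\mid\mathcal B)$. With probability $1-o(1)$, the data satisfy both
$$
I\preceq\nabla^2V\preceq\Lambda I\ \text{ everywhere},\qquad Q(\tfrac12\mathcal B\mid\mathcal B)\ge1-n^{-3}, \tag{4.14}
$$
where $\Lambda$ is a constant.

For the first statement, apply the matrix Chernoff inequality (Tropp, 2012) to the forms $\theta\mapsto\theta(X_i)^2$. They have norm $O(N)$, and their mean has norm $O(1)$. Their average therefore has norm $O(1)$, except with probability $Ne^{-cn/N}=o(1)$. The second statement follows from Markov's inequality.

Fix data satisfying (4.14). We show that $Q(\mathcal B)=1-o(1)$. We have $|\nabla V(0)|\le C\sqrt{nN}\le n$. Strong convexity and the identity $\mathbb E_Q\langle\nabla V,\theta\rangle=N$ then give $\mathbb E_Q|\theta|^2\le4n^2$. Since $\mathcal B$ contains the unit ball, $Q(n^2\mathcal B)\ge1-4n^{-2}$. By Prékopa's theorem, $r\mapsto\log Q(r\mathcal B)$ is concave. Hence
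$$
\log\frac{Q(n^2\mathcal B)}{Q(\mathcal B)}\le2n^2\log\frac{Q(\mathcal B)}{Q(\frac12\mathcal B)}\le\frac4n,
$$
as required.

**Step 3: a large sublevel set.** Let $\delta$ be as in Lemma 4.4. Let $q$ be a posterior $(1-\delta/2)$-quantile of $\Phi(\nu_\theta)$, and put
$$\mathcal C=\{\theta\in\mathcal B:\Phi(\nu_\theta)\le q\}.$$
This set is compact and convex, and $Q(\mathcal C)\ge1-\delta$. So Lemma 4.4 applies. Since $T$ is bounded, $s(t):=\sup_{\theta\in\mathcal C}\langle t,\theta-\bar\theta\rangle$ is positive for every $t\ne0$. In particular, $\bar\theta\in\mathcal C$.

Let $T'=T\cap\{t_f:f\in\mathcal S_k\}$. We claim that Lemma 4.3 provides $v$ with
$$
\sup_{t\in T'}|\langle t,v\rangle|\le C_3\Delta,\qquad C_3\ge1. \tag{4.15}
$$
For $k\le2$, this follows from the bound on the radius of $T$.

For $k\ge3$, Sudakov's inequality covers $T'$ by at most $m$ balls of radius $C/\sqrt{\log n}$ with centers in $T'$. Choose $v$ orthogonal to all the centers. A point of $T'$ differs from its center by $t_f$ for some $f\in\mathcal S_{2k}$, with $|t_f|\lesssim1/\sqrt{\log n}$. Lemma 4.3(b) now gives (4.15).

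Put $\theta_\pm=\bar\theta\pm v/(C_3\Delta)$. If $f\in\mathcal S_k$ and $t_f\ne0$, then $t_f/s(t_f)\in T'$. So (4.15) gives
$$\int f\,d\nu_{\theta_\pm}\le\sup_{\theta\in\mathcal C}\int f\,d\nu_\theta.$$
This also holds when $t_f=0$. Subtract the penalty and take the supremum over $f$ to obtain $\Phi(\nu_{\theta_\pm})\le q$.

By the choice of $m$, $\nu_{\theta_\pm}=\nu_{\bar\theta}\pm c'm^{-\alpha}v$ with $c'\asymp c_0$. Both distributions lie in $\mathcal F_R^2$ when $c_0$ is small. Testing against $cm^{-\beta}v$ gives $d_\beta(\nu_{\theta_+},\nu_{\theta_-})\ge2r_0$, with a deterministic $r_0\asymp m^{-\alpha-\beta}$.

**Step 4: conclusion.** The posterior probability of $\{\Phi(\nu_\theta)\ge q\}$ is at least $\delta/2$. By Fubini's theorem there is a fixed target $\nu=\nu_\theta$ for which, with probability at least $\delta/4$, both (4.14) and $\Phi(\nu)\ge q$ hold.

On that event, one of $\nu_{\theta_\pm}$ is at distance at least $r_0$ from $\nu$ and has objective at most $\Phi(\nu)$. For the compact class
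$$\mu_G=\{\nu\}\cup\{\mu\in\mathcal F_R^2:d_\beta(\mu,\nu)\ge r_0\},$$
the risk is therefore at least $\delta r_0/4\asymp\rho_n(k)$. ∎
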